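# The worst-case number of particles for noise-free filtering: polynomial in time in the plane, exponential from dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many trajectories are needed to approximate the nonlinear filter at time $k$ when the state equation carries no noise. The prior has a bounded density on a cube, the sensor is bounded and Lipschitz, and the observation noise is Gaussian. In dimension at most two, for every drift bounded in $C^2$, the error of the particle approximation with mesh $H$ is $O(Hk^{14})$. The proof rests on a polynomial bound for the mean stretching of planar flows. In dimension three or more, the worst-case cost is exponential, with exponent the Shannon capacity $\mathcal C$ of the sensor. For $\gamma>\mathcal C$, a sample of $e^{\gamma k}$ independent particles suffices. For $0<\gamma<\mathcal C$, every algorithm which sees the drift only along $e^{\gamma k}$ adaptively chosen trajectories fails on some smooth drift, whose $C^2$ bound depends on $\gamma$ but not on $k$.

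**Key-words:** Nonlinear filtering, particle approximation, long time behavior, planar flows, lower bounds, channel capacity.

## 1 Introduction

Let a state in $\mathbb R^m$ and its observations be given by

$$\dot X_t=b(X_t),\qquad z_l=h(X_l)+v_l,\quad l=1,2,\dots,\tag{1}$$

where $X_0$ has law $\mu_0$ and the $v_l$ are independent $N(0,R)$ variables. The filter $\mu_k$ is the law of $X_k$ given $z_1,\dots,z_k$.

Campillo–Cérou–Le Gland–Rakotozafy [3] replace $\mu_0$ by one weighted particle in each cell of a partition of mesh $H$. They move the particles with the flow and update the weights by the Bayes rule. If $b$ and $h$ are bounded in $C^2$, their Theorem 3.1 gives

$$E\|\mu_k-\mu_k^H\|_{-2,1}\le 2\varepsilon+H^2(C+C'/r),\tag{2}$$

where $\varepsilon$ is the prior mass outside the cells and $r$ is the least eigenvalue of $R$. The constants involve derivatives of the flow up to time $k$, for which the general bound is exponential in $k$. We ask whether this growth can be avoided, by a better proof or by a better algorithm. The answer changes between $m=2$ and $m=3$.

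Section 2 gives the hypotheses. Section 3 treats $m\le2$, with $b$ bounded in $C^2$, and contains two results.

(i) In the plane, the flow $\xi_t$ satisfies $\int_Q\|D\xi_t\|\,dx\le C(1+t)^{13}$ on every unit square $Q$, where $C$ depends only on the $C^2$ bound (Theorem 3.2). Nothing is assumed about the divergence or the equilibria.

(ii) The approximation of [3] has error $O(Hk^{14})$, so polynomially many particles are enough (Theorem 3.1). No higher power of $H$ is possible with a subexponential constant.

Flows on compact surfaces have zero entropy, see Young [15]. Polynomial entropy is known for special classes, see Labrousse [10] for nonvanishing fields on the torus. The result closest to (i) is that of Bonicatto–Marconi [2]. For divergence-free BV fields, they obtain a Lipschitz constant linear in $t$ outside a set of small measure, with a constant depending on the field itself. We need more smoothness and get a larger power of $t$, but our bound is uniform in the field, has no exceptional set, and allows compression.

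Sections 4 and 5 treat $m\geq3$. Let $\mathcal C$ be the capacity of the channel $x\mapsto h(x)+v$.

(iii) If $0<\gamma<\mathcal C$, any algorithm which accesses $b$ through $e^{\gamma k}$ trajectories has worst-case error at least a positive constant for large $k$ (Theorem 4.1). The worst case is over drifts whose support and $C^2$ bound are fixed independently of $k$, but may depend on $\gamma$. The algorithm may be randomized and adaptive, and may read all the observations first.

(iv) If $\gamma>\mathcal C$, the scheme of [3], started from $e^{\gamma k}$ independent draws from $\mu_0$, has error tending to zero uniformly over such classes (Theorem 5.1).

Thus no form of resampling or adaptation lowers the exponent $\mathcal C$ on all these classes.

For importance sampling, the required sample size was found by Chatterjee–Diaconis [5], see also Agapiou et al. [1]. Point (iv) combines their truncation argument with classical information theory, where the same threshold appears in Han–Verdú [9]. The lower bounds of [5] concern the importance sampling estimators. Golowich et al. [8] treat, in another setting, all particle methods without look-ahead, and obtain a bound nearly logarithmic in the horizon. We know of no earlier exponential bound for arbitrary algorithms and smooth dynamics of fixed dimension. For related positive results, see Cérou [4] on the exact filter in long time, and Paulin–Jasra–Crisan–Beskos [13] on efficient algorithms for a fixed time interval, under observability and small noise.

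The lower bound is a black-box statement. It says nothing about a particular drift given by a formula, and we do not determine the exact exponent for one prescribed $C^2$ bound. The powers 13 and 14 are not claimed to be optimal.

## 2 Problem setting

### 2.1 The filter

**Hypothesis 2.1** *The law $\mu_0$ has a bounded density $p_0$ supported in $K=[0,1]^m$. The function $h:\mathbb R^m\to\mathbb R^d$ is bounded and Lipschitz. The matrix $R$ is invertible, and the noise is independent of $X_0$.*

This hypothesis holds throughout. In the proofs we take $R=I$. This amounts to replacing $h$ by $R^{-1/2}h$, which multiplies its Lipschitz constant by at most $r^{-1/2}$.

Put $\|f\|_{\nu,\infty}=\max_{0\le j\le\nu}\sup_x\|D^jf(x)\|$, with operator norms, and let $\mathcal B_\nu(L)$ be the set of $C^\nu$ vector fields with $\|b\|_{\nu,\infty}\le L$. As in [3], errors are measured by

$$\|\mu\|_{-2,1}=\sup\{|\langle\mu,f\rangle| : \|f\|_{2,\infty}\le1\}.$$

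Let $\phi$ be the standard Gaussian density, in any dimension. It satisfies

$$\int|\phi(z-y)-\phi(z-y')|\,dz\le|y-y'|.\tag{3}$$

Write $z=(z_1,\dots,z_k)$ and $S(x)=(h(\xi_1x),\dots,h(\xi_kx))$. If $p$ is the density of $z$, then

$$p(z)\,\langle\mu_k,f\rangle=\int f(\xi_kx)\,\phi(z-S(x))\,\mu_0(dx).\tag{4}$$

A *particle approximation* is obtained by putting a discrete probability measure in place of $\mu_0$ in (4) and normalizing.

### 2.2 Algorithms

**Definition 2.2** *An algorithm with $N$ trajectories knows $p_0$, $h$, $R$, $k$, $z$ and a class containing $b$. It chooses $N$ points one after another. For each chosen point $y$ it receives the curve $(\xi_ty)_{|t|\le k}$ and the derivatives of $b$ along this curve. It then returns a probability measure $\hat\mu_k$. The choices and the output are arbitrary measurable functions of the information received and of an independent random seed.*

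Particle approximations are of this type. So are methods which resample, perturb or optimize trajectories, each restart being counted as a new trajectory. The cell approximation of [3] is covered whenever its cells and maxima are computed from finitely many trajectories.

### 2.3 Capacity of the sensor

For a finitely supported probability $\pi=\sum_j\pi_j\delta_{y_j}$ on $\mathbb R^m$, and for $\alpha,\zeta\in\mathbb R^d$, set

$$\phi_\pi(\zeta)=\sum_j\pi_j\,\phi(\zeta-h(y_j)),\qquad g_\pi(\alpha,\zeta)=\log\frac{\phi(\zeta-\alpha)}{\phi_\pi(\zeta)},\qquad D_\pi(\alpha)=E\,g_\pi(\alpha,\alpha+v_1).$$

The mutual information and the capacity are

$$I(\pi)=\sum_j\pi_jD_\pi(h(y_j)),\qquad \mathcal C=\sup_\pi I(\pi).$$

The capacity is finite, and it is positive unless $h$ is constant.

The vector $\zeta+\nabla\log\phi_\pi(\zeta)$ is a convex combination of the $h(y_j)$. Therefore, for $|\alpha|\le\|h\|_\infty$,

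$$|\nabla_\zeta\, g_\pi(\alpha,\zeta)|\le2\|h\|_\infty,\qquad|\nabla D_\pi(\alpha)|\le2\|h\|_\infty.\tag{5}$$

## 3 Particle approximation in the plane

Partition $K$ into finitely many Borel sets $B^i$ of diameter at most $H\le1$, and choose any point $x_0^i$ in the closure of $B^i$. Let $\mu_k^H$ be the particle approximation started from $\sum_i\mu_0(B^i)\delta_{x_0^i}$. This includes the choice made in [3], where the cells are convex and the points are their barycenters.

### 3.1 Error estimate

**Theorem 3.1** *Let $m\le2$ and $b\in\mathcal B_2(L)$. For every $k\geq1$,*

$$E\|\mu_k-\mu_k^H\|_{-2,1}\le C\,H\,k^{13}\Big(1+\frac k{\sqrt r}\Big),$$

*where $C$ depends only on $L$, $\|p_0\|_\infty$ and the Lipschitz constant of $h$.*

The supremum of $\|D\xi_t\|$ grows exponentially as soon as there is a saddle. We use its integral instead.

**Theorem 3.2** *There is a universal constant $C$ such that, for every $b\in\mathcal B_2(L)$ on $\mathbb R^2$, every unit square $Q$ and every $t\geq0$,*

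$$\int_Q\|D\xi_t(x)\|\,dx\le C(1+Lt)^{13}.$$

A change of time reduces this to $L=1$, which we assume in the next three lemmas. There, $C$ denotes universal constants. The plan is to bound the stretching by the Jacobian determinant times an integrable weight, and then to change variables.

Fix $T\geq1$ and put $\eta=T^{-4}/200$. Define

$$F^\pm=\{y:\ \|D\xi_{\pm s}(y)\|\le12T\ \text{ for all }0\le s\le T\},$$

$$\Omega=\{|b|>\eta\}\cup\{\det Db<-T^{-2}\},\qquad W=1+\mathbf 1_\Omega\,\min(|b|^{-2},e^{3T}).$$

The sets $F^\pm$ are closed.

**Lemma 3.3** *The sets $F^+$, $F^-$ and $\Omega$ cover the plane.*

**Proof** Let $y\notin\Omega$ and $A=Db(y)$. If one eigenvalue of $A$ had real part above $1/T$ and the other had real part below $-1/T$, both would be real and $\det A<-T^{-2}$. So, after replacing $b$ by $-b$ if necessary, both real parts are at most $1/T$. We show that $y\in F^+$ in this case.

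In a unitary basis, $A$ is triangular, with an off-diagonal entry of modulus at most 1. Hence

$$\|e^{sA}\|\le(1+s)e^{s/T}\le6T,\qquad0\le s\le T.$$

Let $U_s=D\xi_s(y)$, and suppose that $\|U_u\|\le12T$ for all $u\le s$, where $s\le T$. Since $b(\xi_uy)=U_u\,b(y)$ and $|b(y)|\le\eta$, we have

$$\|Db(\xi_uy)-A\|\le|\xi_uy-y|\le12T^2\eta.$$

The formula $U_s=e^{sA}+\int_0^se^{(s-u)A}(Db(\xi_uy)-A)U_u\,du$ then gives

$$\|U_s\|\le6T(1+144T^4\eta)<12T.$$

By continuity, the bound holds on all of $[0,T]$. □

**Lemma 3.4** *For every $x$ and every $t\in[0,T]$,*

$$\|D\xi_t(x)\|\le CT^2\int_0^TW(\xi_sx)\,\det D\xi_s(x)\,ds.$$

**Proof** Call the integral $\Gamma$. Write $U_s=D\xi_s(x)$, $J_s=\det U_s>0$ and $\beta_s=b(\xi_sx)$. Then $|\dot J_s|\le2J_s$ and $|\dot\beta_s|\le|\beta_s|\le1$.

Let $s_1$ be the first time in $[0,t]$ at which the trajectory lies in $F^+$, with $s_1=t$ if there is none. Let $s_0$ be the last time in $[0,s_1]$ at which it lies in $F^-$, with $s_0=0$ if there is none. By Lemma 3.3, $\xi_sx\in\Omega$ for $s_0<s<s_1$.

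An invertible $2\times2$ matrix satisfies $\|U\|=|\det U|\,\|U^{-1}\|$, and $U_{s_0}^{-1}=D\xi_{-s_0}(\xi_{s_0}x)$. Therefore

$$\|U_t\|\le12T\,\|U_{s_1}\|,\qquad\|U_{s_0}\|\le12T\,J_{s_0}.\tag{6}$$

We distinguish three cases.

(a) Suppose $s_1-s_0\le1$. Then $\|U_{s_1}\|\le e\|U_{s_0}\|$. Also $J_{s_0}\le e^2\Gamma$, because $W\geq1$ and $T\geq1$. We conclude by (6).

(b) Suppose $s_1-s_0>1$ and $|\beta_s|^2\le e^{-3T}$ for some $s\in[s_0,s_1]$. Then $W(\xi_sx)\geq e^{3T-2}$ on an open time interval of length 1. Since $J_s\geq e^{-2T}$, we get $\Gamma\geq e^{T-2}\geq e^{-2}\|U_t\|$.

(c) Otherwise $s_1-s_0>1$, the vector $\beta_s$ does not vanish, and $W(\xi_sx)\geq|\beta_s|^{-2}$ on $(s_0,s_1)$. We compare an arbitrary tangent vector with $\beta_s$, as in the integration of the planar variational equation by Diliberto [6].

Let $\tau_s=U_s\tau_0$ with $|\tau_0|=1$. As $\beta_s=U_s\beta_0$, we have $|\tau_s\wedge\beta_s|\le J_s$. Let $P_s$ and $P_s'$ be the orthogonal projections on the lines spanned by $\tau_s$ and $\beta_s$. The eigenvalues of $P_s-P'_s$ are plus and minus the sine of the angle between these lines. Hence

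$$\frac d{ds}\log\frac{|\tau_s|}{|\beta_s|}=\operatorname{tr}\big[Db(\xi_sx)(P_s-P_s')\big]\le\frac{2J_s}{|\tau_s|\,|\beta_s|},$$

that is,

$$\frac d{ds}\,\frac{|\tau_s|}{|\beta_s|}\le\frac{2J_s}{|\beta_s|^2}.$$

Integrating, and using $|\beta_s|\le1$ and (6), we obtain

$$\|U_{s_1}\|\le12T\,J_{s_0}|\beta_{s_0}|^{-2}+2\Gamma.$$

The logarithmic derivative of $J_s|\beta_s|^{-2}$ is bounded by 4. Integration over $(s_0,s_0+1)$ thus gives $J_{s_0}|\beta_{s_0}|^{-2}\le e^4\Gamma$, and (6) completes the proof. □

**Lemma 3.5** *The integral of $W$ over any unit square is at most $CT^8$.*

**Proof** Outside $\Sigma=\{\det Db<-T^{-2}\}$ we have $W\le1+\eta^{-2}\le CT^8$.

Divide the unit square into $O(T^4)$ squares of diameter less than $T^{-2}$. Suppose that one of them, $Q'$, contains a point $y_0\in\Sigma$. The least singular value of $Db(y_0)$ exceeds $T^{-2}$, while $\|Db-Db(y_0)\|<T^{-2}$ on $Q'$. So $b$ is injective on $Q'$, and the change of variables $\beta=b(y)$ gives

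$$\int_{Q'\cap\Sigma}\min(|b|^{-2},e^{3T})\,dy\le T^2\int_{|\beta|\le1}\min(|\beta|^{-2},e^{3T})\,d\beta=\pi T^2(1+3T).$$

The sum over these squares is $O(T^7)$. □

**Proof of Theorem 3.2** Take $L=1$ and $T=1+t$. Lemma 3.4 and the change of variables $y=\xi_sx$ give

$$\int_Q\|D\xi_t\|\,dx\le CT^2\int_0^T\!\!\int_{\xi_s(Q)}W(y)\,dy\,ds.$$

Since $|b|\le1$, the set $\xi_s(Q)$ is covered by $CT^2$ unit squares. By Lemma 3.5, the right-hand side is at most $CT^2\cdot T\cdot T^2\cdot T^8$. □

**Proof of Theorem 3.1** Let $\omega_t(x)$ be the diameter of the image under $\xi_t$ of the closed ball with center $x$ and radius $H$. For $m=1$, monotonicity gives

$$\int_K\omega_t\,dx\le2H\big(\xi_t(2)-\xi_t(-1)\big)\le2H(3+2Lt).$$

For $m=2$ we use the classical oscillation estimate on circles. As $\xi_t$ is a homeomorphism, the diameter of the image of a disc is at most the length of the image of its boundary. Averaging over radii in $[H,2H]$ yields

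$$\omega_t(x)\le\frac1H\int_{|y-x|\le2H}\|D\xi_t(y)\|\,dy,\qquad\int_K\omega_t\,dx\le4\pi H\int_{[-2,3]^2}\|D\xi_t\|\,dy.$$

For $x\in B^i$ write $x^H=x_0^i$. In both dimensions, using Theorem 3.2 when $m=2$, we have shown that

$$\int|\xi_lx-\xi_lx^H|\,\mu_0(dx)\le CHk^{13},\qquad 1\le l\le k.\tag{7}$$

Let $p^H(z)$ be the normalizing constant of $\mu_k^H$, and set

$$\Delta(z)=\int\Big[|\xi_kx-\xi_kx^H|\,\phi(z-S(x))+\big|\phi(z-S(x))-\phi(z-S(x^H))\big|\Big]\mu_0(dx).$$

By (4), $|p\,\langle\mu_k,f\rangle-p^H\langle\mu_k^H,f\rangle|\le\Delta$ whenever $\|f\|_{2,\infty}\le1$. In particular $|p-p^H|\le\Delta$, so $p\,\|\mu_k-\mu_k^H\|_{-2,1}\le2\Delta$. Integrating in $z$ and using (3),

$$E\|\mu_k-\mu_k^H\|_{-2,1}\le2\int\big(|\xi_kx-\xi_kx^H|+|S(x)-S(x^H)|\big)\,\mu_0(dx).$$

Now apply (7) to the first term and to each of the $k$ components of $S$. □

### 3.2 Two examples

**Example 3.6 (The power of $H$)** Take $m=1$, the uniform prior, $h=0$ and $b(x)=\sin(x-\frac12)$. Use an odd number of equal cells, with particles at their centers. Let $f(x)=\cos(x-\frac12)$.

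The central particle never moves, so $\langle\mu_k^H,1+f\rangle\geq2H$. On the other hand, $\tan\frac12(X_t-\frac12)=e^t\tan\frac12(X_0-\frac12)$, which gives

$$\langle\mu_k,1+f\rangle\le\int_{\mathbb R}\frac{2\,ds}{1+e^{2k}s^2/4}=4\pi e^{-k}.$$

The error is therefore at least $H$ whenever $H\geq4\pi e^{-k}$. A bound $C_kH^\alpha$ with $\alpha>1$ forces $C_k\geq c\,e^{(\alpha-1)k}$. In particular, the constants in (2) are exponential already on the line.

**Example 3.7 (The second derivative)** Let $\rho=2+\sin(x_2/\epsilon)$ and

$$b(x)=\Big(\sqrt{(x_1-2)^2+\epsilon^2\rho^2},\ 0\Big),$$

multiplied by a fixed cutoff equal to 1 on $[-10,10]^2$. These fields are bounded in $C^1$ as $\epsilon\to0$.

For $x\in K$, the first coordinate of $\xi_tx$ is $2+\epsilon\rho\sinh(t-t_0)$, where $\sinh t_0=(2-x_1)/(\epsilon\rho)$. At $t=2\log(1/\epsilon)$ it equals $2+\rho^2/(8-4x_1)+O(\epsilon^2)$. Its total variation in $x_2$ is at least $c/\epsilon$, so $\int_K\|D\xi_t\|\geq c\,e^{t/2}$. Hence Theorem 3.2 is false for $\mathcal B_1(L)$.

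## 4 Lower bound from dimension three

**Theorem 4.1** *Let $m\geq3$ and let $h$ be nonconstant. There is $c_0>0$, depending only on $m$, $h$ and $R$, with the following property. For every $0<\gamma<\mathcal C$ and every integer $\nu\geq2$, there are $L$, $k_0$ and a compact set $K'$ such that, for $k\geq k_0$, every algorithm with $N\le e^{\gamma k}$ trajectories satisfies*

$$E\|\mu_k-\hat\mu_k\|_{-2,1}\geq c_0$$

*for some $C^\infty$ drift $b\in\mathcal B_\nu(L)$ supported in $K'$.*

In particular, suppose that a method with $O(H^{-m})$ trajectories has error at most $C_kH^\alpha$ on this class, for some $\alpha>0$. Then $C_k\geq c\,e^{\alpha\gamma k/m}$.

We hide a random codebook in an exponentially small part of the drift. The initial state selects one codeword, which the flow amplifies and presents to the sensor letter by letter. The final position is determined by an extra bit attached to the codeword. The exact filter decodes this bit, whereas an algorithm must search the codebook for it.

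Three classical ideas enter: hiding data in small bumps (see Novak [12]), realizing digit shifts by smooth flows (Moore [11]), and random coding with threshold decoding (Shannon [14]).

### 4.1 Choice of the model

Choose $\pi=\sum_{j=1}^A\pi_j\delta_{y_j}$, with distinct $y_j$, and numbers $\gamma<\gamma_1<\gamma_2<I(\pi)$. Fix $0<\delta\le1/100$ such that

$$(1-\delta)\big(I(\pi)-2\delta\|h\|_\infty\big)>\gamma_2.\tag{8}$$

Choose two further points $y_{A+1},y_{A+2}$ at distance $1/(4\operatorname{Lip}h)$ from each other. Choose $a>0$ and a function $f$ with $\|f\|_{2,\infty}\le1$ and $|f|\le a$, such that $f=a$ near $y_{A+1}$ and $f=-a$ near $y_{A+2}$. The number $a$ can be taken to depend only on $m$ and $\operatorname{Lip}h$.

Let $q=2A+6$. We build the flow on the solid torus

$$\mathbb T=(-2,q+2)^{m-1}\times(\mathbb R/10\mathbb Z),$$

with coordinates $x=(u,w,x',\theta)$. The $m-3$ coordinates $x'$ will stay constant. Consider the disjoint boxes

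$$E_0=[0,1]^m,\qquad E_j=[2j,2j+1]\times[0,q]\times[0,1]^{m-2},\quad1\le j\le A+2.$$

We identify $E_0$ with $K$.

**Lemma 4.2** *There is a smooth embedding $\iota:\mathbb T\to\mathbb R^m$ such that:*

*(i) $\iota(x)=x$ on a Borel set $K_0\subset K$ with $\mu_0(K_0)\geq1-\delta$;*

*(ii) on $E_j$, $j\geq1$, the map $h\circ\iota$ is $\delta$-Lipschitz and within $\delta$ of $h(y_j)$;*

*(iii) $f\circ\iota=a$ on $E_{A+1}$ and $f\circ\iota=-a$ on $E_{A+2}$.*

**Proof** In the $(x_1,x_m)$-plane, take a smooth simple closed curve, parametrized by $\theta$ and equal to $(0,\theta)$ for $0\le\theta\le1$. Take it large enough to have a tubular neighborhood of radius $q+2$. Use $u$ as the normal coordinate and leave $w,x'$ unchanged. This gives an embedding $\iota_0$ equal to the identity on $E_0$.

Let $e_j$ be the center of $E_j$. There is a diffeomorphism $\Phi$ of $\mathbb R^m$ which sends $\iota_0(e_j)$ to $y_j$ for every $j\geq1$, and which is the identity outside a set of volume at most $\delta/\|p_0\|_\infty$. To obtain it, slide the points one at a time along arcs avoiding the other points, using vector fields supported in thin neighborhoods of the arcs.

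Finally, let $\Theta_t$ be the flow of a smooth compactly supported field on $\mathbb T$ which vanishes on $E_0$ and equals $e_j-x$ on $E_j$ for $j\geq1$. On $E_j$ it is the homothety with center $e_j$ and ratio $e^{-t}$. For $t$ large, $\iota=\Phi\circ\iota_0\circ\Theta_t$ has the three properties. □

None of these choices depends on $k$. Now put

$$n_0=\lceil\delta k\rceil,\qquad n=k-n_0-1,\qquad M=\lceil e^{\gamma_1k}\rceil,\qquad\epsilon=M^{-\nu},$$

with $k$ large enough that $n\geq1$.

A *word* is a sequence $c=(c_1,\dots,c_{n+1})$ with $c_1,\dots,c_n\in\{1,\dots,A\}$ and $c_{n+1}\in\{A+1,A+2\}$. Its *label* $\ell(c)$ is $+1$ if $c_{n+1}=A+1$, and $-1$ otherwise. Its *value* is

$$V(c)=\sum_{j=1}^{n+1}2c_j\,q^{1-j}\in[0,q].$$

A *table* $\mathbf c=(c^1,\dots,c^M)$ of words is stored in the function

$$F(u)=\sum_{i=1}^MV(c^i)\,\rho(Mu-i+1).$$

Here $\rho$ is a fixed smooth function with values in $[0,1]$ and compact support in $(0,1)$, equal to 1 on an interval of length $1-\delta/\|p_0\|_\infty$.

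We also fix the following smooth functions.

- For $2\le j\le9$, $\varphi_j(\theta)\geq0$ has support in $(j,j+1)$ and integral 1.
- $\psi(\theta)\in[0,1]$ has support in $(1,6)$ and equals 1 on $[2,5]$.
- $\chi(u)\in[0,1]$ has support in $(-1,2)$ and equals 1 on $[0,1]$.
- $\sigma$ equals $2j$ on $[2j,2j+1]$, for $1\le j\le A+2$.

Choose $\kappa\in(0,1]$ such that

$$\frac1{10}\int_1^6\Big(\frac1{1-(1-\kappa)\psi(\theta)}-1\Big)\,d\theta=n_0.\tag{9}$$

The left-hand side is continuous in $\kappa$, vanishes at $\kappa=1$, tends to infinity as $\kappa\to0$, and is at most $1/(2\kappa)$. So $\kappa$ exists, and $\kappa\le1/(2\delta k)$.

Consider the system

$$\begin{aligned}
\dot\theta&=10\,\big[1-(1-\kappa)\chi(u)\psi(\theta)\big],\\
\dot u&=10\,\big[-\varphi_6\,u\log q+\varphi_7\,\sigma(w)\big],\\
\dot w&=10\,\kappa\,\chi(u)\big[\varphi_2\,w\log(\epsilon q^{-n})+\varphi_3\,\epsilon F(u)-\varphi_4\,w\log\epsilon\big]\\
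&\qquad+10\,\big[-\varphi_8\,\sigma(u)+\varphi_9\,w\log q\big].
\end{aligned}\tag{10}$$

Multiply this field by a fixed smooth cutoff with values in $[0,1]$ and compact support in $\mathbb T$, equal to 1 when $(u,w,x')\in[-1,q+1]^{m-1}$. Transport it by $\iota$ and extend it by zero. Call the resulting drift $b_{\mathbf c}$.

The numbers $\kappa\log\epsilon$ and $\kappa\log(\epsilon q^{-n})$ are bounded uniformly in $k$. So are the derivatives of $\epsilon F$ up to order $\nu$. Thus all the $b_{\mathbf c}$ belong to one class $\mathcal B_\nu(L)$ and have support in one compact set $K'$, independently of $k$ and $\mathbf c$.

For $x\in E_0$ and a word $c$, let $x_t$ solve (10) with $x_0=x$ and with $F$ replaced by the constant $V(c)$. Put $S(x,c)=(h(\iota(x_l)))_{1\le l\le k}$.

**Lemma 4.3** *We have $x_{n_0+j}\in E_{c_j}$ for $1\le j\le n+1$. Moreover:*

*(i) if $x,\bar x\in E_0$ differ only in their first coordinates $u,\bar u$, then $|S(x,c)-S(\bar x,c)|\le C\sqrt k\,|u-\bar u|$, with $C$ independent of $k$;*

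*(ii) if $c,c'$ differ only in their last letter, and $k$ is large, then $|S(x,c)-S(x,c')|\le1$.*

**Proof** In the first turn of $\theta$, the coordinate $u$ is constant and $\chi(u)=1$ until $\theta=6$. On $[2,5]$ we have $\dot\theta=10\kappa$, and $w$ undergoes in succession

$$w\ \mapsto\ \epsilon q^{-n}w\ \mapsto\ \epsilon\big(q^{-n}w+V(c)\big)\ \mapsto\ q^{-n}w+V(c).$$

By (9), the first full turn lasts $n_0+1$ time units.

Suppose that $u\in[0,q]$ and $w\in[2j,2j+1]$ when $\theta=6$. The four remaining terms divide $u$ by $q$, add $2j$ to $u$, subtract $2j$ from $w$, and multiply $w$ by $q$. Their combined effect is

$$(u,w)\mapsto\big(2j+u/q,\ q(w-2j)\big).\tag{11}$$

Afterwards $u\geq2$, so $\chi(u)=0$ during the next passage through $1<\theta<6$. Every later turn therefore lasts one time unit and consists of (11) alone.

In terms of the initial value $w$, define $w_{n+1}=qw\in[0,q]$ and, backwards, $w_{j-1}=2c_j+w_j/q$. Then $w_{j-1}\in[2c_j,2c_j+1]\subset[0,q]$ and $w_0=q^{-n}w+V(c)$. By induction, (11) applies in turn number $j$ with the letter $c_j$, and leaves the state in $E_{c_j}$ with second coordinate $w_j$. Throughout, $u$ and $w$ stay in $[0,q]$, where the cutoff plays no role.

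For (i), the two trajectories differ only in the first coordinate, and this difference never increases. The map $h\circ\iota$ is Lipschitz on the compact region visited.

For (ii), during the first turn the trajectories differ only in $w$, by at most $2q^{1-n}$. At time $n_0+j$, $1\le j\le n$, they lie in the same box $E_{c_j}$, at distance $2q^{j-n}$. At time $k$ their images under $h\circ\iota$ differ by at most $\frac14+2\delta$. Summing, and using Lemma 4.2(ii),

$$|S(x,c)-S(x,c')|\le Ckq^{-n}+4\delta+\tfrac14+2\delta\le1$$

for large $k$. □

### 4.2 Error estimate

Draw the table at random, independently of $X_0$, the noise and the seed. All letters are independent. The first $n$ letters of each word have law $(\pi_j)$, and the last is uniform on its two values. We run (1) with $b=b_{\mathbf c}$, so that

$$\langle\mu_k,f\rangle=E[f(X_k)\mid\mathbf c,z].$$

Expectations now include the table. Terms $o(1)$ refer to $k\to\infty$ and are uniform over algorithms.

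Let $u$ be the first coordinate of $X_0$. Put $i=\lceil Mu\rceil$, $c^*=c^i$ and $\ell^*=\ell(c^*)$. The event

$$G=\{X_0\in K_0,\ \rho(Mu-i+1)=1\}$$

depends only on $X_0$ and has probability at least $1-2\delta$. On $G$ we have $F(u)=V(c^*)$, and Lemmas 4.2 and 4.3 give

$$z=S(X_0,c^*)+v,\qquad f(X_k)=a\ell^*,\tag{12}$$

where $v=(v_1,\dots,v_k)$.

**Lemma 4.4** *We have $E[\ell^*\langle\mu_k,f\rangle]\geq a(1-8\delta)-o(1)$.*

**Proof** Give each word the score

$$\Sigma(c)=\sum_{j=1}^ng_\pi\big(h(y_{c_j}),z_{n_0+j}\big).$$

On $G$, by Lemma 4.2(ii) and (5),

$$\Sigma(c^*)\geq\sum_{j=1}^ng_\pi\big(h(y_{c_j^*}),\,h(y_{c^*_j})+v_{n_0+j}\big)-2n\delta\|h\|_\infty.$$

The summands are independent and identically distributed, with mean $I(\pi)$. Since $n/k\to1-\delta$, the law of large numbers and (8) give $P(G,\ \Sigma(c^*)\le\gamma_2k)\to0$.

Condition on $X_0$, $c^*$ and $v$, within the event $G$. By (12), this determines $z$, while the other words keep their original law. For each of them $Ee^{\Sigma(c)}=1$, by the definition of $g_\pi$. Hence the probability that one of them has score above $\gamma_2k$ is at most $Me^{-\gamma_2k}\to0$.

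Let $\hat\ell$ be the label of the first table entry of highest score. It is a function of $(\mathbf c,z)$. Outside an event of probability $2\delta+o(1)$, we have $\hat\ell=\ell^*$ and $f(X_k)=a\hat\ell$. Jensen's inequality gives

$$E|\langle\mu_k,f\rangle-a\hat\ell|\le E|f(X_k)-a\hat\ell|\le4a\delta+o(1).$$

Also $E|a\hat\ell-a\ell^*|\le4a\delta+o(1)$. The lemma follows. □

**Lemma 4.5** *Every algorithm with $N\le e^{\gamma k}$ trajectories satisfies $E[\ell^*\langle\hat\mu_k,f\rangle]\le a(\frac12+4\delta)+o(1)$.*

**Proof** The variable inside the expectation is bounded by $a$. We modify the experiment twice.

*The observations.* Obtain $\bar X_0$ from $X_0$ by replacing $u$ with $\bar u=\lfloor ku\rfloor/k$. Give the algorithm the data

$$\bar z=S(\bar X_0,c^*)+v$$

in place of $z$. Given $(X_0,\mathbf c)$, on the event $G$, the laws of $z$ and $\bar z$ are at total variation distance $O(k^{-1/2})$, by (3) and Lemma 4.3(i). So the expectation changes by at most $4a\delta+o(1)$.

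*The table.* Obtain $\tilde{\mathbf c}$ from $\mathbf c$ by replacing entry $i$ with a new independent word. Then $X_0$, $c^*$, $\tilde{\mathbf c}$, $v$ and the seed are independent. Run the algorithm on the data $\bar z$, and answer its requests with $b_{\tilde{\mathbf c}}$.

Entry $j$ of a table affects the drift only on a compact subset of

$$O_j=\iota\big(\{(j-1)/M<u<j/M,\ 3<\theta<4\}\big).$$

Everywhere on $\mathbb T$ we have $0\le\dot\theta\le10$, and $\dot u=0$ when $3<\theta<4$. A trajectory of duration $2k$ therefore meets at most $2k+2$ of the sets $O_j$.

Let $\mathcal I$ be the set of indices met by the requested trajectories. It has at most $(2k+2)N$ elements, and it depends on $X_0$ only through $\bar X_0$. Fix $c^*$, $\tilde{\mathbf c}$, $v$, the seed, and all coordinates of $X_0$ other than $u$. As $\bar u$ takes $k$ values on $[0,1)$, the set of $u$ with $\lceil Mu\rceil\in\mathcal I$ has length at most $k(2k+2)N/M$. By Fubini's theorem,

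$$P(i\in\mathcal I)\le\|p_0\|_\infty\,k(2k+2)\,e^{(\gamma-\gamma_1)k}\to0.$$

If $i\notin\mathcal I$, the drifts $b_{\mathbf c}$ and $b_{\tilde{\mathbf c}}$ agree near every requested trajectory. By induction on the requests, the two runs on $\bar z$ then give the same output. This second modification thus changes the expectation by $o(1)$.

In the final experiment, $\ell^*$ is a fair sign which influences the output only through the mean of $\bar z$. Condition on $X_0$, $\tilde{\mathbf c}$, the seed and the first $n$ letters of $c^*$. Let $S_\pm$ be the two possible means. By (3) and Lemma 4.3(ii), the conditional expectation of $\ell^*\langle\hat\mu_k,f\rangle$ is at most

$$\frac a2\int|\phi(z-S_+)-\phi(z-S_-)|\,dz\le\frac a2.\qquad\square$$

**Proof of Theorem 4.1** By Lemmas 4.4 and 4.5,

$$E\|\mu_k-\hat\mu_k\|_{-2,1}\geq E\big[\ell^*\langle\mu_k-\hat\mu_k,f\rangle\big]\geq a\big(\tfrac12-12\delta\big)-o(1).$$

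For large $k$ this exceeds $c_0=a/3$. The left-hand side is an average over tables, so the error is at least $c_0$ for one of the drifts $b_{\mathbf c}$. □

## 5 Random particle approximation

It remains to show that the exponent of Theorem 4.1 cannot be increased. Let $x_0^1,\dots,x_0^N$ be independent draws from $\mu_0$, independent of the state and the observations. Let $\mu_k^N$ be the particle approximation started from their empirical measure.

**Theorem 5.1** *Let $m\geq1$, $\gamma>\mathcal C$ and $N=\lceil e^{\gamma k}\rceil$. For every $L$,*

$$\sup_{b\in\mathcal B_1(L)}E\|\mu_k-\mu_k^N\|_{-2,1}\longrightarrow0\qquad\text{as }k\to\infty.$$

Write $\Lambda(x)=\phi(z-S(x))/p(z)$ for the density of the conditional law of $X_0$ with respect to $\mu_0$. The next lemma follows the usual proof of the strong converse to the coding theorem, see Gallager [7].

**Lemma 5.2** *If $\gamma'>\mathcal C$, then $P(\Lambda(X_0)>e^{\gamma'k})\to0$, uniformly in $b$.*

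**Proof** Choose $\eta>0$ with $\mathcal C+2\eta\|h\|_\infty+2\eta\le\gamma'$. Take finitely many points $y_j$ such that every value of $h$ is within $\eta$ of some $h(y_j)$. Let $\pi$ maximize $I$ among probabilities on these points.

The right derivative of $I((1-t)\pi+t\delta_{y_j})$ at $t=0$ is $D_\pi(h(y_j))-I(\pi)$. So $D_\pi(h(y_j))\le\mathcal C$ for all $j$. By (5), $D_\pi(h(x))\le\mathcal C+2\eta\|h\|_\infty$ for all $x$. Now

$$\log\Lambda(X_0)=\sum_{l=1}^kg_\pi(h(X_l),z_l)+\log\frac{\prod_l\phi_\pi(z_l)}{p(z)}.$$

Given $X_0$, the summands are independent, with means $D_\pi(h(X_l))$. By (5), their variances are at most $4d\|h\|_\infty^2$. The sum therefore exceeds $k(\gamma'-\eta)$ with probability $O(1/k)$. The last ratio has expectation 1, so its logarithm exceeds $\eta k$ with probability at most $e^{-\eta k}$. □

**Proof of Theorem 5.1** Fix $\mathcal C<\gamma'<\gamma$. The measure $\mu_k^N$ is the normalization of

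$$\lambda=\frac1N\sum_{i=1}^N\Lambda(x_0^i)\,\delta_{\xi_kx_0^i}.$$

Cover $[-Lk,1+Lk]^m$, which contains $\xi_k(K)$, by $n_k=O(k^{2m})$ disjoint cubes $Q$ of diameter at most $1/k$. Normalization changes $\lambda$ by a measure of total mass $|\lambda(\mathbb R^m)-1|$, so

$$\|\mu_k-\mu_k^N\|_{-2,1}\le\frac2k+2\sum_Q|\lambda(Q)-\mu_k(Q)|.$$

As in [5], split $\Lambda$ according to whether it exceeds $e^{\gamma'k}$. Given $z$, the lower part contributes to $\lambda(Q)$ a variable of variance at most $e^{\gamma'k}\mu_k(Q)/N$. The upper part contributes expected total mass $P(\Lambda(X_0)>e^{\gamma'k}\mid z)$ to each of $\lambda$ and $\mu_k$. The Cauchy–Schwarz inequality gives

$$E\sum_Q|\lambda(Q)-\mu_k(Q)|\le\sqrt{n_k\,e^{\gamma'k}/N}+2P\big(\Lambda(X_0)>e^{\gamma'k}\big).$$

Both terms tend to zero uniformly in $b$, the second by Lemma 5.2. □
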